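\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Spd}{\mathrm{SPD}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Depth collapse of congruence-based architectures without eigenvalue interlacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns neural networks on positive-definite matrices that, like SPDNet, alternate semi-orthogonal congruences with an activation applied to the eigenvalues. Oswald and Massart deduced from Poincar\'e's separation theorem that, for ReLU-type activations, such a network is equivalent to one with a single hidden layer. We prove their result in full generality in a few lines, with no interlacing theorem and no variational description of eigenvalues. A semi-orthogonal congruence preserves definiteness and commutes with shifts by multiples of the identity, and these two facts already force the collapse. The same proof covers layers for which Poincar\'e's inequalities are false.
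\end{abstract}

\begin{IEEEkeywords}
SPDNet, Expressivity, Symmetric positive-definite matrices, Positive linear maps.
\end{IEEEkeywords}

\section{Introduction}

Covariance matrices serve as data descriptors in tasks as different as EEG decoding \cite{barachant} and pedestrian detection \cite{tuzel}. A standard deep model for classifying such symmetric positive-definite (SPD) matrices is SPDNet \cite{spdnet}. It extracts features by repeating two operations. The BiMap layer computes
\begin{equation}\label{eq:bimap}
X \mapsto WXW^\top,
\end{equation}
where the weight $W\in\R^{p\times n}$ is \emph{semi-orthogonal}, meaning that $WW^\top=I_p$. The ReEig layer then replaces each eigenvalue $\lambda$ by $\max(\epsilon,\lambda)$, for a fixed $\epsilon>0$.

Experiments indicated that ReEig layers can be redundant \cite{wilson}, and Oswald and Massart \cite{OM} gave a theoretical explanation. Their main result \cite[Prop.~2 and Cor.~2]{OM} concerns any activation that is the identity on an interval $\calI$. On inputs with spectrum in $\calI$, the feature extractor is a single map of the form \eqref{eq:bimap}. If the activation also takes its values in $\calI$, then, on every input, all activations after the first can be deleted.

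Their proof invokes Poincar\'e's separation theorem \cite{bellman}, which bounds each eigenvalue of $WXW^\top$ between two specified eigenvalues of $X$. The only other account of the collapse that we know of, by Costa Maia et al.\ \cite[Sec.~4.2]{maia}, follows \cite{OM} and uses the same theorem. \\

\noindent\textbf{Contributions:}
We derive the collapse from the property that BiMap was designed to have, namely that it preserves definiteness. It suffices to apply this property to $X-tI$ in place of $X$. Section~\ref{sec:ortho} treats the easier case of square weights, for completeness. Section~\ref{sec:semi}, which does not depend on it, proves the main result. Section~\ref{sec:compare} compares our proof with the original one and extends it to layers that do not interlace eigenvalues.

Propositions~\ref{prop:ortho}--\ref{prop:semi} and Corollaries~\ref{cor:ortho}--\ref{cor:semi} are due to \cite{OM}, whose numbering we keep. The shift device is classical. It is routine in the theory of unital positive linear maps \cite[Ch.~2]{bhatiaPD}, which are well known to keep a spectrum inside an interval, and it is the simplest instance of locating eigenvalues by inertia \cite[Ch.~3]{parlett}. Our contribution is to show that the collapse needs nothing more.

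\noindent\textbf{Notations:}
We write $\Sym(n)$, $\Spd(n)$ and $\calO(n)$ for the real $n\times n$ matrices that are symmetric, SPD and orthogonal, and $\spec(A)$ for the set of eigenvalues of $A$. A symmetric matrix $A$ is \emph{definite} if $A$ or $-A$ is SPD. An interval is any convex subset of $\R$; it need not be closed or bounded.

\section{Problem formulation}\label{sec:prob}

We work with the model of \cite{OM}. Let $\sigma:\R\to\R$ be positive on $(0,\infty)$; no regularity is assumed. For $A=U\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, the matrix activation is
\begin{equation}\label{eq:g}
g(A)=U\sigma(\Lambda)U^\top,
\end{equation}
where $\sigma(\Lambda)=\diag(\sigma(\lambda_1),\dots,\sigma(\lambda_n))$. This does not depend on the chosen decomposition, since $g(A)$ acts on each eigenspace $\ker(A-\lambda I)$ as multiplication by $\sigma(\lambda)$.

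Given widths $d=d^0,d^1,\dots,d^L$, weights $W_\ell\in\R^{d^\ell\times d^{\ell-1}}$ and an arbitrary classifier $f:\Spd(d^L)\to\R^K$, the network $\phi:\Spd(d)\to\R^K$ is
\begin{equation}\label{eq:net}
\begin{split}
X^\ell&=g\big(W_\ell X^{\ell-1}W_\ell^\top\big),\qquad \ell=1,\dots,L,\\
\phi(X^0)&=f(X^L).
\end{split}
\end{equation}
All weights are semi-orthogonal, so that $d^0\ge\dots\ge d^L$. The products
\[
P=W_L\cdots W_2W_1,\qquad Q=W_L\cdots W_2\quad (L\ge2)
\]
are semi-orthogonal too, because the factors of $PP^\top$ and $QQ^\top$ cancel from the middle outwards. The aim is to express $\phi$ with at most one activation.

\section{Depth collapse for orthogonal weight matrices}\label{sec:ortho}

A square weight moves only the eigenvectors, and the activation moves only the eigenvalues. The argument below is essentially that of \cite{OM}, written in an eigenbasis. A superscript $(L)$ denotes $L$-fold composition.

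\begin{proposition}\label{prop:ortho}
If $W_1,\dots,W_L\in\calO(d)$, then
\[
\phi(X)=f\big(g^{(L)}(PXP^\top)\big)\qquad\forall X\in\Spd(d).
\]
\end{proposition}

\begin{proof}
For $V$ orthogonal and $D$ diagonal, \eqref{eq:g} shows that layer $\ell$ sends $VDV^\top$ to $(W_\ell V)\sigma(D)(W_\ell V)^\top$. Starting from an eigenvalue decomposition $X^0=U\Lambda U^\top$, we reach
\[
X^L=(PU)\,\sigma^{(L)}(\Lambda)\,(PU)^\top=g^{(L)}(PX^0P^\top).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ortho}
If in addition $g\circ g=g$ on $\Spd(d)$, then $\phi(X)=f\big(g(PXP^\top)\big)$ for all $X\in\Spd(d)$.
\end{corollary}

\begin{proof}
In this case $g^{(L)}=g$ on $\Spd(d)$.
\end{proof}

\section{Depth collapse for semi-orthogonal weight matrices}\label{sec:semi}

We now allow rectangular weights and prove the main result.

\begin{proposition}\label{prop:semi}
Let the weights in \eqref{eq:net} be semi-orthogonal, and let $\sigma(x)=x$ for all $x$ in an interval $\calI$. For every $X^0\in\Spd(d)$ with $\spec(X^0)\subseteq\calI$, we have $X^L=PX^0P^\top$, and hence
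\[
\phi(X^0)=f\big(PX^0P^\top\big).
\]
\end{proposition}

\begin{proof}
Consider a layer with weight $W$ whose input $X$ has its spectrum in $\calI$. Any real $t\notin\calI$ lies strictly below or strictly above the whole interval, so $X-tI$ is definite. Since $WW^\top=I$,
\begin{equation}\label{eq:shift}
WXW^\top-tI=W(X-tI)W^\top .
\end{equation}
This matrix is definite as well: its quadratic form at $v\ne0$ is that of $X-tI$ at $W^\top v\neq0$. So $t$ is not an eigenvalue of $WXW^\top$.

Thus $\spec(WXW^\top)\subseteq\calI$, and $g$ leaves $WXW^\top$ unchanged by \eqref{eq:g}. The layer therefore outputs $WXW^\top$, and the next layer again receives a matrix with spectrum in $\calI$. Going through the $L$ layers in turn gives $X^L=PX^0P^\top$.
\end{proof}

When $\sigma$ takes its values in $\calI$, the first layer supplies the spectral hypothesis, and the restriction on the input disappears.

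\begin{corollary}\label{cor:semi}
Let the weights in \eqref{eq:net} be semi-orthogonal, let $L\ge2$, and let $\sigma$ be the identity on an interval $\calI$ that contains its image. Then
\[
\phi(X)=f\big(Q\,g(W_1XW_1^\top)\,Q^\top\big)\qquad\forall X\in\Spd(d).
\]
\end{corollary}

\begin{proof}
The eigenvalues of $X^1$ are values of $\sigma$, so they lie in $\calI$. Proposition~\ref{prop:semi}, applied to layers $2,\dots,L$, gives $X^L=QX^1Q^\top$.
\end{proof}

SPDNet is the case $\sigma(x)=\max(\epsilon,x)$ and $\calI=[\epsilon,\infty)$.

\begin{remark}
These are the statements of \cite{OM} at full strength. The hypothesis of Proposition~\ref{prop:semi} is written there as $[\lambda_{\min}(X^0),\lambda_{\max}(X^0)]\subseteq\calI$, which is equivalent to ours because $\calI$ is an interval. In \cite[Cor.~2]{OM} the outer weight is printed as $W_L\cdots W_2W_1$. This is a misprint, since $W_1$ has already been applied inside $g$; the proof given there yields the $d^L\times d^1$ matrix $Q$.
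\end{remark}

\begin{remark}
The proof relies on every $t\notin\calI$ lying on one side of $\calI$, and the interval cannot be replaced by an arbitrary set of fixed points. Take the idempotent function $\sigma(x)=\lceil x\rceil$, with $X^0=\diag(1,2)$, $W_1=I_2$ and $W_2=(1,1)/\sqrt2$. Then $X^1=X^0$ and $W_2X^1W_2^\top=3/2$, whereas the second layer outputs $2$.
\end{remark}

\section{Relation between the collapse and eigenvalue interlacing}\label{sec:compare}

This section describes what has been removed from the original proof, and what is gained by removing it. It is not needed for the results above.

\paragraph{Comparison of the two proofs}
Let $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $X$ and $WXW^\top$. The proof in \cite{OM} starts from Poincar\'e's inequalities
\begin{equation}\label{eq:poincare}
\lambda_i\ge\mu_i\ge\lambda_{i+n-p},\qquad i=1,\dots,p.
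\end{equation}
Their textbook derivation has three stages \cite[Sec.~III.1]{bhatiaMA}: a dimension count for intersections of subspaces, the Courant--Fischer min--max principle, and a comparison of the min--max problems for the two matrices. Only the outermost inequalities, $\lambda_1\ge\mu_1$ and $\mu_p\ge\lambda_n$, are then used. These two could also be obtained from Rayleigh's extremal characterization of the largest and smallest eigenvalues.

In Section~\ref{sec:semi}, the identity \eqref{eq:shift} takes the place of all this. No eigenvalues are ordered, counted or characterized as extrema, and all types of intervals are handled at once. The only theorem used is the diagonalization of symmetric matrices, which the definition of $g$ already requires. The passage from one layer to the next is the same in both proofs.

\paragraph{Layers that do not interlace eigenvalues}
The proof makes so little use of the form \eqref{eq:bimap} that it applies to a larger class of layers, with arbitrary widths and with activations that vary from layer to layer.

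\begin{proposition}\label{prop:general}
For $\ell=1,\dots,L$, let $\Phi_\ell:\Sym(d^{\ell-1})\to\Sym(d^\ell)$ be a linear map that sends $I$ to $I$ and SPD matrices to SPD matrices. Let $g_\ell$ be defined by \eqref{eq:g} from a scalar function that is the identity on a common interval $\calI$, and set $X^\ell=g_\ell(\Phi_\ell(X^{\ell-1}))$. If $\spec(X^k)\subseteq\calI$ for some $k<L$, then
\[
X^L=(\Phi_L\circ\dots\circ\Phi_{k+1})(X^k).
\]
\end{proposition}

\begin{proof}
By linearity, $\Phi_\ell$ preserves definiteness of either sign. If $\spec(X)\subseteq\calI$ and $t\notin\calI$, the matrix $\Phi_\ell(X)-tI=\Phi_\ell(X-tI)$ is therefore definite. Hence $\spec(\Phi_\ell(X))\subseteq\calI$, and $g_\ell$ fixes $\Phi_\ell(X)$. Apply this for $\ell=k+1,\dots,L$.
\end{proof}

This covers convex combinations of BiMap branches, such as the averaged skip connection $X\mapsto\frac12(X+WXW^\top)$ with $W\in\calO(n)$. If $n=2$ and $W$ exchanges the two coordinates, this layer sends $\diag(3,1)$ to $2I_2$. Its input and output thus violate \eqref{eq:poincare}, which for $p=n$ forces equal spectra. Networks built from such layers collapse nonetheless.

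\section{Conclusion}

We gave a self-contained proof of the collapse theorem of Oswald and Massart in which one algebraic identity replaces Poincar\'e's separation theorem. The proof traces the collapse to three properties of a layer: it is linear, it preserves positive definiteness, and it maps the identity to the identity. In a stack with a common ReEig threshold, an activation after the first can have an effect only if the layer feeding it gives up one of them.

\end{document}
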